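\documentclass[journal,onecolumn,12pt,draftclsnofoot]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{scenario}{Scenario}
\newtheorem{policy}{Channel Selection Policy}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\kl}{\operatorname{kl}}

\begin{document}
\title{Limits of Fairness for Hungarian Coordination in Secondary Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $K$ secondary users that learn $N\geq K$ channels with Upper Confidence Bound (UCB) indexes and are assigned to them by the Hungarian algorithm. Jouini, Di Felice, Bononi and Moy proposed to make this scheme fair by rotating the rows of the index matrix. We compare the long-run throughput of the poorest user with the best that this user can have under a schedule of maximum total throughput, and we obtain three results. First, the rotation has no long-run effect, and the worst-case loss is a factor $\Theta(K^2\ln K+KN)$ for $K\geq5$. The factor is $(1+o(1))K^2\ln K$ when $K\to\infty$ and $N=o(K\ln K)$. Second, a loss of order $K^2$ is unavoidable for every Hungarian policy that maximizes long-run total throughput and that, between two user-channel pairs of equal quality, ranks higher the one with the smaller time share. This order is attained when $N=O(K)$. Third, a vanishing preference for poor users removes the long-run loss and keeps the total regret logarithmic. However, no policy with logarithmic total regret also keeps every user's deficit logarithmic, even on two channels.
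\end{abstract}

\section{Introduction}

In Opportunistic Spectrum Access, secondary users (SUs) transmit on the channels that primary users leave idle. The SUs must \textit{learn} which channels are good, and must be \textit{coordinated} so that they do not collide. Several assignments of users to channels often have the same total throughput. The choice among them is free for the network, but it can matter a great deal to each user.

Jouini et al.~\cite{Jouini} took up this question of \textit{fairness}. In a symmetric network, where all SUs perceive the channels alike, they showed that $UCB_1$ with Round Robin coordination gives each SU an equal share of the optimal throughput, up to $O(\ln t)$ after $t$ slots. For other networks they apply the Hungarian algorithm to the matrix of $UCB_1$ indexes. They rotate its rows in each slot so that no user is favored when the optimum is not unique. They give no bound on the resulting fairness.

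In this paper we determine how much of the symmetric guarantee survives. Call \textit{fair rate} the largest rate that can be given to all SUs at once without losing any total throughput. Call \textit{unfairness} of a policy the largest factor, over all networks of a given size, by which the long-run rate of some SU falls below the fair rate. We make three contributions.

First, we find the unfairness of the policy of~\cite{Jouini}. For every exploration parameter and every tie-breaking rule, it is $\Theta(K^2\ln K+KN)$ for $N\geq K\geq5$. As $K\to\infty$, the leading constant is $1$ whenever one of the two terms dominates. The order $K^2\ln K$ already occurs when the SUs have identical sensors and differ only in which channels they can use.

Second, we show that little is gained by changing the index. We call an index \textit{balanced} if, between two pairs of equal quality, it eventually prefers the one with the smaller time share. Both $UCB_1$ and KL-UCB are balanced. For each $N\geq K\geq9$, one family of networks forces unfairness at least $\frac13\lfloor(K-7)^2/4\rfloor$ on all balanced policies that maximize long-run total throughput. A suitable balanced index has unfairness at most $2KN$.

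Third, a coordinator that slightly inflates the rows of poor SUs has unfairness $1$ and logarithmic total regret. The $O(\ln t)$ bound per user of the symmetric case cannot be recovered, though: it fails on a $2\times2$ network for every policy with logarithmic total regret.

Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:model}, \ref{sec:learning} and~\ref{sec:alloc} set out the model, the policies and the allocation problem. Section~\ref{sec:theory} states the theorems and derives them from lemmas proved in the Appendix. Section~\ref{sec:disc} discusses their scope, and Section~\ref{sec:concl} concludes.

\section{Related work}
\label{sec:related}

Gai et al.~\cite{Gai} applied the $UCB_1$ index~\cite{Auer} to assignment problems and proved logarithmic regret. Kveton et al.~\cite{Kveton} sharpened the bound. These results concern total throughput, so they do not distinguish between optimal assignments.

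Fairness among users has since been treated with dedicated algorithms. Lim et al.~\cite{Lim} give upper and lower regret bounds for the poorest user of a symmetric network. Bistritz et al.~\cite{Bistritz} learn a max-min assignment in a non-symmetric network, without requiring maximum total throughput. Baek and Farias~\cite{Baek} show that regret-optimal policies can divide the logarithmic cost of exploration unfairly between groups. The losses in our Theorems~\ref{thm:main} and~\ref{thm:balanced} are linear in time.

Apart from~\cite{Jouini}, the closest works are those on the sampling rates of UCB with one user. Kalvit and Zeevi~\cite{Kalvit} and Khamaru and Zhang~\cite{Khamaru} show that these rates are asymptotically deterministic, and that equally good arms get equal shares. Chen and Lu~\cite{Chen} study their variability. Theorem~\ref{thm:limit} extends the equal-share property to assignments. It borrows from~\cite{Kalvit,Khamaru} the observation that the bias of the index dominates the noise. Our main concern is the next step: how unequal the treatment of the users can become. We know of no earlier bound on this.

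Several of our tools are classical. The optimality conditions of Lemma~\ref{lem:levels} are those of Tsallis-regularized transport~\cite{Muzellec}. The covering in Lemma~\ref{lem:upper} follows the Calder\'on--Zygmund decomposition~\cite{Stein}. Policy~\ref{pol:tilt} draws on gradient scheduling~\cite{Stolyar} and on multiplicative weights~\cite{Freund}. Theorem~\ref{thm:log} uses the change of measure of Lai and Robbins~\cite{Lai}.

\section{Network model}
\label{sec:model}

\subsection{Primary Network}

We use the model of~\cite{Jouini}. In each slot $t=0,1,\dots$, each of the $N$ channels is idle with its own unknown probability $\mu_n$.

\subsection{Secondary Users}

There are $K\leq N$ SUs. In slot $t$, a \textit{policy} uses the past observations to choose an \textit{assignment} $M(t)$ of the users to distinct channels. User $k$ senses its channel $n$, with an unknown false alarm probability $\epsilon_{kn}$. Its reward $r_k(t)$ is $1$ if the channel is idle and is sensed as idle, and $0$ otherwise. All channel states and sensing errors are independent. The \textit{pair} $e=(k,n)$ thus gives Bernoulli rewards with mean
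$$\lambda_{kn}=(1-\epsilon_{kn})\mu_n .$$
Every matrix $\lambda\in[0,1]^{K\times N}$ arises in this way.

A network is \textit{symmetric} if $\lambda_{kn}=\lambda_n$ for all $k,n$. We call it \textit{access-limited} if $\lambda_{kn}\in\{0,\lambda_n\}$ for all $k,n$. The users then agree on the quality of each channel, but some of them cannot use some channels.

\section{Learning Mechanisms}
\label{sec:learning}

Let $T_e(t)$ be the number of slots before $t$ in which pair $e$ was used, and $\overline W_e(t)$ its average reward in those slots. Let $W_k(t)=\sum_{s<t}r_k(s)$. We identify an assignment with its set of pairs and with its $0/1$ matrix, and we write $\ip{x}{y}=\sum_e x_ey_e$.

A \textit{Hungarian policy} tries each pair once in the first $N$ slots. In each later slot it computes a real weight matrix from the past and plays an assignment of maximum weight. Ties may be broken in any way, so the row rotation of~\cite{Jouini} is included.

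\begin{policy}[Hungarian $UCB_1$~\cite{Jouini}]
\label{pol:ucb}
For a parameter $\alpha>0$, the weights are
$$B_e(t)=\overline W_e(t)+A_e(t),\qquad A_e(t)=\sqrt{\alpha\ln t/T_e(t)} .$$
\end{policy}

\begin{policy}[Tilted $UCB_1$]
\label{pol:tilt}
For $\alpha>1$, the weights are $B_e(t)+t^{-1/4}G_e(t)$, with one of two tilts.
\begin{itemize}
\item \textit{Pair tilt:} $G_e(t)=1/(\kappa+T_e(t)/t)$, where $\kappa=1/(2KN)$.
\item \textit{User tilt:} $G_{kn}(t)=w_k(t)\min\{B_{kn}(t),1\}$, where the $w_k(t)$ sum to $1$ and are proportional to $\exp\bigl(-W_k(t)\sqrt{8\ln K/(t+1)}\bigr)$.
\end{itemize}
\end{policy}

\begin{definition}[Balanced policy]
A Hungarian policy is \textit{balanced} if the following holds almost surely on every network. For each $\delta>0$ and all large $t$, whenever $\lambda_e=\lambda_{e'}\in(0,1)$ and $T_e(t)\geq T_{e'}(t)+\delta t$, the weight of $e$ is strictly smaller than that of $e'$.
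\end{definition}

This condition does not restrict how pairs of different qualities are compared.

\section{Fair Resource Allocation Problem}
\label{sec:alloc}

\subsection{Optimal Schedules}

A \textit{schedule} is a nonnegative $K\times N$ matrix with row sums $1$ and column sums at most $1$. The schedules form the convex hull of the assignments, and $T(t)/t$ is one of them. Schedule $x$ gives user $k$ the rate $\rho_k(x)=\sum_n\lambda_{kn}x_{kn}$.

Let $V$ be the maximum of $\ip{\lambda}{x}$. Let $\mathcal F$ be the face of \textit{optimal} schedules, which attain $V$. Let $\mathcal E$ be the set of pairs that occur in some optimal assignment.

\begin{definition}[Fair rate and center]
The \textit{fair rate} is $\varphi=\max_{x\in\mathcal F}\min_k\rho_k(x)$. The \textit{center} $x^*$ is the unique maximizer over $\mathcal F$ of the strictly concave function $\Phi(x)=\sum_e\sqrt{x_e}$.
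\end{definition}

In a symmetric network $\varphi=V/K$, which is the benchmark of~\cite[Theorem 1]{Jouini}.

\subsection{Three Extremal Scenarios}

Each scenario gives a set of usable pairs. All other pairs have $\lambda_{kn}=0$. The qualities of the usable pairs are chosen in Section~\ref{sec:theory}.

\begin{scenario}[Staircase]
\label{sc:stair}
Let $m=K-1$. The users and the usable channels are both numbered $0,\dots,m$. User $k\geq1$ can use channels $k-1,k,\dots,m$. User $0$ can use channels $0$ and $m$.
\end{scenario}

\begin{scenario}[Spare channels]
\label{sc:spare}
Let $m=K-3\geq2$ and $N>K$. Each user $i\in\{1,\dots,m\}$ can use channel $i$ and any of $N-K$ spare channels. A user $v$ can use channels $1,\dots,m$ and a channel $n^*$. Each of the last two users can use $n^*$ and one private channel.
\end{scenario}

\begin{scenario}[Ring]
\label{sc:ring}
Split the users into groups $\mathcal K_0=\{v\},\mathcal K_1,\mathcal K_2,\mathcal K_3$ of sizes $1,2,m,d$, where $m,d\geq3$. Each user $i$ can use a home channel, also numbered $i$. A user in $\mathcal K_j$ can also use the home channels of all users in $\mathcal K_{j+1}$, with indexes taken modulo $4$.
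\end{scenario}

\section{Theoretical analysis}
\label{sec:theory}

\subsection{Definitions of the Regret and of the Unfairness}

The total regret is $R(t)=tV-\sum_k\E[W_k(t)]$. Let $\sigma(t)$ be the number of slots before $t$ with a non-optimal assignment. A policy is \textit{efficient} if $\sigma(t)=o(t)$ almost surely on every network. The \textit{unfairness} of a policy is
$$U(K,N)=\sup\ \frac{\varphi}{\liminf_{t\to\infty}\min_k\E[W_k(t)]/t},$$
where the supremum runs over the networks with $K$ users, $N$ channels and $\varphi>0$. A constant matrix $\lambda$ shows that $U\geq1$. We have $\E[W_k(t)]/t=\E[\rho_k(T(t)/t)]$, and rates lie in $[0,1]$. Almost sure asymptotic bounds on rates therefore pass to expectations.

\subsection{Theoretical Results: Hungarian $UCB_1$}

\begin{theorem}[Limit schedule]
\label{thm:limit}
For every $\alpha>0$ and every tie-breaking rule, Policy~\ref{pol:ucb} is efficient and balanced, and $T(t)/t\to x^*$ almost surely.
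\end{theorem}

The proof is in the Appendix. In particular, rotating the rows changes no long-run rate.

As a small example, let two users share one good channel. Give the first user nine poor channels of its own and the second user one, all of the same positive quality. If the first user holds the good channel a fraction $y$ of the time, the best value of $\Phi$ is $2\sqrt y+4\sqrt{1-y}$. So this user obtains $y=1/5$, while the fair share is $1/2$. Our main theorem says how large the effect can be.

\begin{theorem}[Unfairness of Hungarian $UCB_1$]
\label{thm:main}
Consider Policy~\ref{pol:ucb} with any $\alpha>0$, any tie-breaking rule and $N\geq K$.
\begin{enumerate}
\item For all $\beta,\eta\in(0,1)$ we have $U\leq\Lambda^2$, where
$$\Lambda=(1+3\eta)K\sqrt{\frac{\ln K+8\eta^{-3}}{1-\beta}}+\sqrt{\frac{KN}{\beta}} .$$
\item For $K\geq150$ we have $U\geq L^2$, where $L=(K-1)\bigl(\sqrt{\ln(K-1)-3}-\sqrt2\bigr)$. The supremum over access-limited networks alone is at least $L^2/8$.
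\item For $K\geq5$ we have $U\geq(K-3)(N-K)$.
\end{enumerate}
Hence $U=\Theta(K^2\ln K+KN)$ for $K\geq5$. As $K\to\infty$,
$$U\sim K^2\ln K\quad\text{if }\frac{N}{K\ln K}\to0,\qquad\qquad U\sim KN\quad\text{if }\frac{N}{K\ln K}\to\infty .$$
\end{theorem}

\begin{IEEEproof}
By Theorem~\ref{thm:limit}, user $k$ has long-run rate $\rho_k(x^*)$.

1) Each user $k$ has a pair $(k,n)\in\mathcal E$ with $\lambda_{kn}\geq\varphi$. Lemma~\ref{lem:upper} gives $x^*_{kn}\geq\Lambda^{-2}$, so $\rho_k(x^*)\geq\varphi/\Lambda^2$.

2) In Scenario~\ref{sc:stair}, give the usable pair $(k,n)$ the quality $a_k+c_n$. For a small $\tau>0$, take $a_1=0$, $a_k=1/3$ for $k\neq1$, $c_m=1/3$, and $c_n=\tau$ for $0\leq n<m$. By Lemma~\ref{lem:ties}, the optimal assignments are exactly those made of usable pairs. One of them is $0\mapsto0$, $1\mapsto m$, $k\mapsto k-1$ for $k\geq2$, which shows that $\varphi\geq1/3$. Lemma~\ref{lem:stair} gives $\rho_1(x^*)\leq\tau+1/(3L^2)$. Now let $\tau\to0$.

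For an access-limited network, take all $a_k=0$, $c_0=b$ and $c_1=\dots=c_m=g$, with $0<b<g<1$. The optimal assignments are the same. Alternating between the identity and the assignment $0\mapsto m$, $k\mapsto k-1$ shows that $\varphi\geq g/2$. Lemma~\ref{lem:stair} gives $\rho_0(x^*)\leq b+4g/L^2$. Now let $b\to0$.

3) We may assume $N>K$. In Scenario~\ref{sc:spare}, take $a_v=\tau$ and $a_k=1/3$ for $k\neq v$. Take $c_{n^*}=1/3$, $c_1=\dots=c_m=\tau$, and $c_n=0$ otherwise. By Lemma~\ref{lem:ties}, the optimal assignments are those made of usable pairs that occupy channels $1,\dots,m,n^*$. One of them gives $n^*$ to $v$, so $\varphi\geq1/3$. Lemma~\ref{lem:spare} gives $\rho_v(x^*)\leq2\tau+1/(3m(N-K))$. Now let $\tau\to0$.

The order of $U$ follows from the three bounds and $U\geq1$. For the two equivalents, let $K\to\infty$ with $\beta,\eta$ fixed. Then let $\eta\to0$, with $\beta\to0$ in the first case and $\beta\to1$ in the second.
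\end{IEEEproof}

\subsection{Theoretical Results: Balanced Policies}

The next bound assumes neither a formula for the index nor convergence of the time shares. It covers KL-UCB~\cite{Garivier} by Lemma~\ref{lem:kl}.

\begin{theorem}[Lower bound for balanced policies]
\label{thm:balanced}
Let $N\geq K\geq9$. Every efficient balanced Hungarian policy has
$$U\geq\frac13\left\lfloor\frac{(K-7)^2}{4}\right\rfloor,$$
even if the supremum is restricted to access-limited networks.
\end{theorem}

\begin{IEEEproof}
Take Scenario~\ref{sc:ring} with $m+d=K-3$ and $|m-d|\leq1$. Then $(m-2)(d-2)=\lfloor(K-7)^2/4\rfloor$. Give quality $b$ to the two home channels of $\mathcal K_1$ and quality $g$ to the other home channels, where $0<b<g<1$.

By Lemma~\ref{lem:ties}, the optimal assignments are the permutations made of usable pairs. Every nontrivial cycle of such a permutation passes through $v$. So they are the identity and the single cycles $v\mapsto i_1\mapsto i_2\mapsto i_3\mapsto v$ with $i_j\in\mathcal K_j$. Averaging the identity and one cycle through each member of $\mathcal K_1$ shows that $\varphi\geq g/3$.

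The only channel of quality $g$ that $v$ can use is its home. By Lemma~\ref{lem:ring}, the long-run rate of $v$ is at most $b+g/((m-2)(d-2))$. Now let $b\to0$.
\end{IEEEproof}

\subsection{Theoretical Results: Attainable Guarantees}

The last two theorems are proved in the Appendix.

\begin{theorem}[Tilted policies]
\label{thm:tilt}
With either tilt, Policy~\ref{pol:tilt} is efficient and has $R(t)=O(\ln t)$ on every network, with a constant that depends on the network and on $\alpha$. With the pair tilt it is balanced and $U\leq2KN$. With the user tilt, $U=1$.
\end{theorem}

For $N=O(K)$, the unfairness is thus $\Theta(K^2\ln K)$ for Hungarian $UCB_1$, $\Theta(K^2)$ for the best efficient balanced policy, and $1$ for the best efficient policy. One part of the symmetric guarantee is still out of reach.

\begin{theorem}[No logarithmic bound per user]
\label{thm:log}
Let $K=N=2$ and $0<a<1$. Consider any policy with $R(t)=O(t^a)$ on every network. On the network with $\mu_1=\mu_2=1$ and
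$$\lambda=\begin{bmatrix}0.2&0.5\\0.5&0.8\end{bmatrix},$$
we have $\bigl(t\varphi-\E[W_1(t)]\bigr)/\ln t\to\infty$.
\end{theorem}

\section{Ties and Time Horizons: Discussion}
\label{sec:disc}

\subsubsection{Ties}
If the optimal assignment is unique, all efficient policies give the same long-run rates. Our results therefore concern ties, which is the case the rotation was designed for. Ties need no coincidence among the availabilities $\mu_n$. In the access-limited versions of Scenarios~\ref{sc:stair} and~\ref{sc:ring}, the optimal assignments are the same for all positive channel qualities.

\subsubsection{Time horizon}
We let $t\to\infty$ on a fixed network, and we prove no convergence rate for the time shares. The bound $L^2$ is meant for large $K$. For moderate $K$, Theorem~\ref{thm:balanced} gives a better lower bound for Policy~\ref{pol:ucb}.

\subsubsection{Other policies}
We make no claim that Thompson sampling is balanced, so Theorem~\ref{thm:balanced} does not settle its unfairness.

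\section{Conclusion}
\label{sec:concl}

Hungarian $UCB_1$ spreads its time over user-channel pairs, and this can starve a user. We have found the worst-case size of the loss, shown that a factor of order $K^2$ is common to all efficient balanced policies, and removed the long-run loss with a tilt based on each user's accumulated throughput. When $N$ is much larger than $K$, the best unfairness of an efficient balanced policy lies between the orders $K^2$ and $KN$. Its exact order remains open.

\section*{Appendix: Proofs}

\subsection*{A. The limit schedule}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:limit}]
The successive rewards of a pair are i.i.d., and $T_e(t)\leq t$. By the law of the iterated logarithm, almost surely
\begin{equation}
\label{eq:lil}
\max_e\sqrt{T_e(t)}\,\bigl|\overline W_e(t)-\lambda_e\bigr|=O\bigl(\sqrt{\ln\ln t}\bigr).
\end{equation}
Fix a run on which this holds. Then $B_e(t)=\lambda_e+(1+o(1))A_e(t)$ for all $e$. If $T_e\geq T_{e'}+\delta t$, then $T_{e'}\leq(1-\delta)T_e$. So the policy is balanced.

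For $t\geq N$ put $Z(t)=2KN+\sum_e\sum_{s=1}^{T_e(t)-1}s^{-1/2}$. Under any Hungarian policy,
\begin{equation}
\label{eq:Z}
Z(t+1)-Z(t)=\sum_{e\in M(t)}T_e(t)^{-1/2},\qquad 0\leq Z(t)-2\Phi(T(t))\leq2KN .
\end{equation}
Also $\Phi(T(t))\leq K\sqrt{Nt}$ by the Cauchy--Schwarz inequality, so $Z(t)=O(\sqrt t)$.

Since $x^*$ is an average of assignments, $\ip{B(t)}{x^*}\leq\ip{B(t)}{M(t)}$. This gives
\begin{equation}
\label{eq:step}
\frac{V-\ip{\lambda}{M(t)}}{\sqrt{\alpha\ln t}}+(1-o(1))\sum_e\frac{x^*_e}{\sqrt{T_e(t)}}\leq(1+o(1))\bigl(Z(t+1)-Z(t)\bigr).
\end{equation}
Both terms on the left are eventually nonnegative. Keeping the first and summing over time gives $\sigma(t)=O(\sqrt{t\ln t})$. So the policy is efficient, and every limit point of $T(t)/t$ lies in $\mathcal F$.

By Cauchy--Schwarz, the sum in the second term of \eqref{eq:step} is at least $\Phi(x^*)^2/\Phi(T(t))$, which is at least $2\Phi(x^*)^2/Z(t)$. Therefore
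$$Z(t+1)^2-Z(t)^2\geq2Z(t)\bigl(Z(t+1)-Z(t)\bigr)\geq(4-o(1))\Phi(x^*)^2 .$$
Summing and using \eqref{eq:Z} gives $\liminf_t\Phi(T(t)/t)\geq\Phi(x^*)$. Hence $x^*$ is the only limit point.
\end{IEEEproof}

\subsection*{B. The smallest share at the center}

\begin{lemma}[Levels]
\label{lem:levels}
There are real numbers $p_k$ and $q_n$, called levels, such that for all $(k,n)\in\mathcal E$,
$$\ell_{kn}:=p_k-q_n>0\qquad\text{and}\qquad x^*_{kn}=\ell_{kn}^{-2}.$$
Moreover, every channel with $q_n\neq0$ is full, meaning that $\sum_kx^*_{kn}=1$.
\end{lemma}

\begin{IEEEproof}
Points of $\mathcal F$ vanish outside $\mathcal E$, and the average of all optimal assignments is positive on $\mathcal E$. If $x^*$ vanished somewhere on $\mathcal E$, the derivative of $\Phi$ toward this average would be $+\infty$. So $x^*>0$ on $\mathcal E$.

The face $\mathcal F$ is obtained by turning some of the inequalities that define schedules into equalities. In the coordinates $\mathcal E$, only row and column constraints can be active at $x^*$. The Karush--Kuhn--Tucker conditions for $2\Phi$ therefore read $(x^*_{kn})^{-1/2}=p_k-q_n$. The multiplier $q_n$ is zero when the constraint on column $n$ is slack.
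\end{IEEEproof}

\begin{lemma}[Every share is large enough]
\label{lem:upper}
For all $\beta,\eta\in(0,1)$ and all $e\in\mathcal E$, we have $x^*_e\geq\Lambda^{-2}$.
\end{lemma}

\begin{IEEEproof}
Throughout, $\theta$ is a real number different from $0$ and from all levels. Define the mass that crosses $\theta$ as
$$f(\theta)=\sum_{q_n<\theta<p_k}x^*_{kn}.$$

\textit{Step 1: $f(\theta)$ is an integer.} A user only uses channels of lower level. If $\theta>0$, the channels above $\theta$ are full and are used only by users above $\theta$. Hence $f(\theta)=\#\{k:p_k>\theta\}-\#\{n:q_n>\theta\}$. If $\theta<0$, the channels below $\theta$ are full and receive all the mass of the users below $\theta$. Hence $f(\theta)=\#\{n:q_n<\theta\}-\#\{k:p_k<\theta\}$.

For $(k,n)\in\mathcal E$, the function $f$ is positive on $(q_n,p_k)$, so it is at least $1$ there. It now suffices to show that the set $\{f\geq1\}$ has Lebesgue measure at most $\Lambda$.

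\textit{Step 2: a bound in terms of the users near $\theta$.} Let $\nu_+(r)$ and $\nu_-(r)$ count the users with level in $(\theta,\theta+r]$ and in $[\theta-r,\theta)$. Let $\nu_0(r)$ count the channels with a nonzero level in $[\theta-r,\theta)$. These channels are full, and their mass either comes from users counted by $\nu_-(r)$ or crosses $\theta$. So $\nu_0(r)\leq\nu_-(r)+f(\theta)$.

The channels of level $0$ contribute at most $KN\theta^{-2}\mathbf 1_{\{\theta>0\}}$ to $f(\theta)$. For the others we use the identity $(u+u')^{-2}=\int_u^\infty\!\int_{u'}^\infty6(r+s)^{-4}\,ds\,dr$. It shows that they contribute at most
$$\int_0^\infty\!\!\int_0^\infty\frac{6\,\nu_+(r)\bigl(\nu_-(s)+f(\theta)\bigr)}{(r+s)^4}\,ds\,dr .$$
We have $\nu_+(r)\nu_-(s)\leq\frac{s}{2r}\nu_+(r)^2+\frac{r}{2s}\nu_-(s)^2$. Also $\int_0^\infty6s(r+s)^{-4}ds=r^{-2}$ and $\int_0^\infty6(r+s)^{-4}ds=2r^{-3}$. When $f(\theta)\geq1$, dividing the resulting bound by $f(\theta)$ gives
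\begin{equation}
\label{eq:cross}
1\leq\int_0^\infty\frac{\nu_+(r)^2+\nu_-(r)^2}{2r^3}\,dr+\int_0^\infty\frac{2\nu_+(r)}{r^3}\,dr+\frac{KN}{\theta^2}\mathbf 1_{\{\theta>0\}} .
\end{equation}

\textit{Step 3: covering the users.} Let $h^2=(\ln K+8\eta^{-3})/(1-\beta)$. Start with one closed interval of length $h$ around each $p_k$. As long as two intervals meet, replace them by a closed interval that contains both and whose length is the sum of theirs. We end with disjoint intervals $I_j$ that cover all user levels. Each $I_j$ contains exactly $|I_j|/h$ users, and $\sum_j|I_j|=hK$.

Let $\Omega$ be the set of points within distance $\eta|I_j|$ of $I_j$ for some $j$. Its measure is at most $(1+2\eta)hK$. For $\theta\notin\Omega$, put $\gamma_\pm(r)=|I_j|$ if $\theta\pm r\in I_j$, and $\gamma_\pm(r)=0$ if $\theta\pm r$ lies in no interval. Every interval that meets the segment between $\theta$ and $\theta\pm r$ either lies inside it or contains $\theta\pm r$. Consequently
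\begin{equation}
\label{eq:count}
h\nu_\pm(r)\leq r+\gamma_\pm(r),\qquad\gamma_\pm(r)\leq r/\eta,\qquad\nu_\pm(r)=0\ \text{ for }r\leq\eta h .
\end{equation}
Let $D(\theta)=\frac12\int_0^\infty(\gamma_+(r)+\gamma_-(r))r^{-2}dr$. Integrating first over $\theta$ gives
$$\int_{\theta\notin\Omega}D(\theta)\,d\theta\leq\sum_j|I_j|^2\int_{\eta|I_j|}^\infty\frac{dr}{r^2}=\frac{hK}{\eta}.$$
By Markov's inequality, the set $\Omega'=\Omega\cup\{\theta\notin\Omega:D(\theta)>\eta^{-2}\}$ has measure at most $(1+3\eta)hK$.

\textit{Step 4: conclusion.} Let $\theta\notin\Omega'$. By \eqref{eq:count}, $h^2\nu_\pm(r)^2\leq r^2+3r\gamma_\pm(r)/\eta$. Use this for $\eta h\leq r\leq Kh$, and use $\nu_\pm\leq K$ for $r>Kh$. The first integral in \eqref{eq:cross} is then at most
$$h^{-2}\left(\ln(K/\eta)+\tfrac12+3\eta^{-3}\right).$$
Also $\nu_+(r)\leq2r/(\eta h)$ by \eqref{eq:count}, so the second integral is at most $4/(\eta h)^2$. Since $\ln(1/\eta)+\frac12\leq\eta^{-3}$, the two integrals sum to at most $h^{-2}(\ln K+8\eta^{-3})=1-\beta$.

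If $f(\theta)\geq1$, then \eqref{eq:cross} forces $0<\theta\leq\sqrt{KN/\beta}$. So $\{f\geq1\}$ has measure at most $(1+3\eta)hK+\sqrt{KN/\beta}=\Lambda$.
\end{IEEEproof}

\subsection*{C. The three scenarios}

\begin{lemma}[Prescribed ties]
\label{lem:ties}
Let $a_k,c_n\geq0$, with $c_n=0$ on channels that nobody can use. Let $\lambda_{kn}=a_k+c_n$ on usable pairs and $\lambda_{kn}=0$ elsewhere. Suppose that all $a_k$ are positive, or that exactly $K$ of the $c_n$ are positive. If some assignment made of usable pairs occupies every channel with $c_n>0$, then such assignments are exactly the optimal ones.
\end{lemma}

\begin{IEEEproof}
Every assignment has value at most $\sum_ka_k+\sum_nc_n$. Equality holds if and only if it occupies all channels with $c_n>0$ and $\lambda_{kn}=a_k+c_n$ on each of its pairs. Under either hypothesis these pairs have $a_k+c_n>0$, so they must be usable.
\end{IEEEproof}

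\begin{lemma}[Staircase]
\label{lem:stair}
In Scenario~\ref{sc:stair}, let $K\geq150$ and suppose that the optimal assignments are those made of usable pairs. Then $x^*_{1m}\leq1/L^2$ and $x^*_{0m}\leq4/L^2$.
\end{lemma}

\begin{IEEEproof}
For a usable pair $(k,n)$ with $k\leq n$, consider the assignment with $k\mapsto n$, $j\mapsto j-1$ for $k<j\leq n$, and $j\mapsto j$ otherwise. These assignments are optimal and cover all usable pairs. So $\mathcal E$ is the set of usable pairs. Write $x=x^*$, and note that channels $0,\dots,m$ are full.

\textit{Monotonicity.} For $1\leq k<m$, user $k$ can use every channel that user $k+1$ can use. If $p_k<p_{k+1}$, row $k$ would have a larger sum than row $k+1$. Hence $p_1\geq\dots\geq p_m$. Likewise, for $1\leq n<m$ every user of channel $n$ can use channel $n+1$, and so $q_1\geq\dots\geq q_m$.

\textit{Cuts.} Let $1\leq j\leq m$. Channels $0,\dots,j-1$ can only be filled by users $0,\dots,j$. Hence
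\begin{equation}
\label{eq:cut}
\sum_{0\leq k\leq j\leq n\leq m}x_{kn}=1 .
\end{equation}

\textit{The subdiagonal.} Fix $1\leq j<m$, and put $s=\ell_{j+1,j}$ and $z=x_{j+1,j}=s^{-2}$. For $1\leq k\leq j<n\leq m$, put $u=p_k-p_{j+1}\geq0$ and $u'=q_j-q_n\geq0$. Then
$$s\,\ell_{kn}=s(s+u+u')\leq(s+u)(s+u')=\ell_{kj}\,\ell_{j+1,n},$$
so $z\,x_{kn}\geq x_{kj}\,x_{j+1,n}$. Sum this over all such $k$ and $n$. Column $j$ and row $j+1$ give $\sum_{k\leq j}x_{kj}=\sum_{n>j}x_{j+1,n}=1-z$. By \eqref{eq:cut}, $\sum_{k\leq j<n}x_{kn}\leq z$. Thus $z^2\geq(1-z)^2$, that is, $\ell_{j+1,j}\leq\sqrt2$.

\textit{The diagonal.} For $1\leq k\leq n\leq m$,
\begin{equation}
\label{eq:tele}
\ell_{kn}=\sum_{j=k}^n\ell_{jj}-\sum_{j=k}^{n-1}\ell_{j+1,j}\leq\sum_{j=k}^n\ell_{jj}.
\end{equation}
Let $\Gamma=\sum_{j=1}^m\ell_{jj}$. There are $m-i+1$ such pairs with $n-k+1=i$, and by \eqref{eq:tele} their values $\ell_{kn}$ sum to at most $i\Gamma$. Sum \eqref{eq:cut} over $j$ and apply Jensen's inequality for each $i$:
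$$m\geq\sum_{1\leq k\leq n\leq m}\frac{n-k+1}{\ell_{kn}^2}\geq\sum_{i=1}^m\frac{(m-i+1)^3}{i\,\Gamma^2}\geq\frac{m^3}{\Gamma^2}\sum_{i=1}^m\left(\frac1i-\frac3m\right)\geq\frac{m^3(\ln m-3)}{\Gamma^2}.$$
So $\Gamma\geq m\sqrt{\ln m-3}$, and \eqref{eq:tele} gives $\ell_{1m}\geq\Gamma-\sqrt2\,m\geq L$. Since $L>0$ for $K\geq150$, the first claim follows.

Finally, row $0$ and column $0$ give $x_{0m}=1-x_{00}=x_{10}$. Hence $2\ell_{0m}=\ell_{0m}+\ell_{10}=\ell_{00}+\ell_{1m}\geq L$, which is the second claim.
\end{IEEEproof}

\begin{lemma}[Spare channels]
\label{lem:spare}
In Scenario~\ref{sc:spare}, suppose that the optimal assignments are those made of usable pairs that occupy channels $1,\dots,m,n^*$. Then $x^*_{vn^*}\leq1/(m(N-K))$.
\end{lemma}

\begin{IEEEproof}
Let $r=N-K$. Being unique, $x^*$ is invariant under the symmetries of the scenario. An invariant point of $\mathcal F$ is determined by $y=x_{vn^*}$, which can take any value in $[0,1]$. User $v$ has share $(1-y)/m$ of each channel $i\leq m$. User $i$ has the rest of that channel, and share $(1-y)/(mr)$ of each spare channel. The last two users each have share $(1-y)/2$ of $n^*$. So
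$$\Phi=\sqrt y+\bigl(\sqrt m+\sqrt{mr}+\sqrt2\bigr)\sqrt{1-y}+m\sqrt{1-\tfrac{1-y}{m}}+\sqrt{2(1+y)} .$$
The slope is $+\infty$ at $y=0$ and $-\infty$ at $y=1$. At the maximum, therefore,
$$\frac1{\sqrt y}=\frac{\sqrt m+\sqrt{mr}+\sqrt2}{\sqrt{1-y}}-\left(1-\frac{1-y}{m}\right)^{-1/2}-\sqrt{\frac{2}{1+y}} .$$
Since $m\geq2$, each subtracted term is at most $\sqrt2$, and the right side is at least $\sqrt{mr}$.
\end{IEEEproof}

\begin{lemma}[Ring]
\label{lem:ring}
Let $y=1/((m-2)(d-2))$. On the network in the proof of Theorem~\ref{thm:balanced}, every efficient balanced Hungarian policy has $\limsup_tT_{vv}(t)/t\leq y$ almost surely.
\end{lemma}

\begin{IEEEproof}
Fix $\delta\in(0,1/6)$. Take $t$ so large that $\sigma(t)\leq\delta t/2$ and the balance property holds for $\delta$. Suppose that $T_{vv}(t)\geq(y+2\delta)t$. We show that the identity is not played in slot $t$.

Let $C_j$ be the number of earlier slots in which an optimal cycle through user $j$ was played. Call $j$ \textit{light} if $C_j\leq(\frac12-\delta)t$. If $j$ is light and $i\neq j$, then
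\begin{equation}
\label{eq:light}
T_{jj}(t)-T_{ij}(t)\geq\bigl(t-C_j-\sigma(t)\bigr)-\bigl(C_j+\sigma(t)\bigr)\geq\delta t .
\end{equation}
At most $t-T_{vv}(t)\leq(1-2\delta)t$ optimal cycles have been played, and each passes through exactly one user of each group. So one of the two users of $\mathcal K_1$, say $i_1$, is light.

Since $\frac12-\delta>\frac13$, all but at most two users of $\mathcal K_2$ are light, and the same holds for $\mathcal K_3$. Each cycle uses exactly one pair in $\mathcal K_2\times\mathcal K_3$. So there are light users $i_2\in\mathcal K_2$ and $i_3\in\mathcal K_3$ with
\begin{equation}
\label{eq:rare}
T_{i_2i_3}(t)\leq yt+\sigma(t)\leq T_{vv}(t)-\delta t .
\end{equation}
The cycle $v\mapsto i_1\mapsto i_2\mapsto i_3\mapsto v$ differs from the identity by four replacements:
$$(i_1,i_1)\to(v,i_1),\quad(i_2,i_2)\to(i_1,i_2),\quad(i_3,i_3)\to(i_3,v),\quad(v,v)\to(i_2,i_3).$$
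Each replacement keeps the quality, which is $b$ in the first and $g$ in the other three. Each also lowers the count $T_e(t)$ by at least $\delta t$. For the first two this is \eqref{eq:light}. For the third it is the same computation, since $T_{i_3v}(t)\leq C_{i_3}+\sigma(t)$. For the fourth it is \eqref{eq:rare}. By balance, the cycle has strictly larger weight than the identity.

So for large $t$, while $T_{vv}(t)\geq(y+2\delta)t$, the count $T_{vv}$ grows only in non-optimal slots. Hence $T_{vv}(t)\leq(y+2\delta)t+\sigma(t)+O(1)$. Divide by $t$, let $t\to\infty$, and then let $\delta\to0$.
\end{IEEEproof}

\subsection*{D. Other policies}

We write $\kl$ for the Kullback--Leibler divergence between Bernoulli distributions.

\begin{lemma}[KL-UCB]
\label{lem:kl}
The Hungarian policy with weights $B'_e=\max\{q\in[\overline W_e,1]:T_e\kl(\overline W_e,q)\leq\ln t\}$ is efficient and balanced.
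\end{lemma}

\begin{IEEEproof}
By \eqref{eq:lil}, $T_e\kl(\overline W_e,\lambda_e)=O(\ln\ln t)$ almost surely. With Pinsker's inequality, this gives $\lambda_e\leq B'_e\leq\lambda_e+\sqrt{2\ln t/T_e}$ for large $t$. So $V-\ip{\lambda}{M(t)}\leq\sqrt{2\ln t}\,(Z(t+1)-Z(t))$, and efficiency follows by summing.

Now let $\lambda_e=\lambda_{e'}=p\in(0,1)$ and $T_e\geq T_{e'}+\delta t$. Put $s=T_e-\delta t/2\in[\delta t/2,t]$ and $q=p+\sqrt{2p(1-p)\ln t/s}$, so that $\kl(p,q)=(1+o(1))\ln t/s$. We use the identity
$$\kl(w,q)=\kl(w,p)+\kl(p,q)+(w-p)\ln\frac{p(1-q)}{q(1-p)} .$$
Together with \eqref{eq:lil}, it gives $T_i\kl(\overline W_i,q)=(T_i/s+o(1))\ln t$ for $i\in\{e,e'\}$. We have $T_{e'}/s\leq1-\delta/2$ and $T_e/s\geq1+\delta/2$, and also $\overline W_e<q$ for large $t$. Hence $B'_e<q\leq B'_{e'}$ for large $t$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:tilt}]
Call slot $t\geq N$ \textit{typical} if $|\overline W_e(t)-\lambda_e|\leq A_e(t)$ for all $e$. By Hoeffding's inequality and a union bound, this fails with probability at most $2KNt^{1-2\alpha}$. As $\alpha>1$, the number of other slots has finite expectation. In a typical slot $\lambda_e\leq B_e\leq\lambda_e+2A_e$. So the choice of $M(t)$ gives, for every $x\in\mathcal F$,
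\begin{equation}
\label{eq:tilt}
V-\ip{\lambda}{M(t)}+t^{-1/4}\ip{G(t)}{x-M(t)}\leq2\sum_{e\in M(t)}A_e(t).
\end{equation}

\textit{Regret.} If all assignments are optimal there is nothing to prove. Otherwise let $\Delta$ be the smallest positive value of $V-\ip{\lambda}{M}$ over assignments $M$. Both tilts lie in $[0,2KN]$. So after a deterministic time, the left side of \eqref{eq:tilt} is at least $\Delta/2$ in each non-optimal slot. If such a slot is typical, it uses a pair with $T_e(t)\leq16\alpha K^2\Delta^{-2}\ln t$. This happens in at most $16\alpha K^3N\Delta^{-2}\ln t$ slots before $t$. Hence the policy is efficient and $R(t)=O(\ln t)$.

By \eqref{eq:Z}, $\sum_{N\leq s<t}\sum_{e\in M(s)}A_e(s)=O(\sqrt{t\ln t})$. So \eqref{eq:tilt} also gives, almost surely and for every $x\in\mathcal F$,
\begin{equation}
\label{eq:avg}
\sum_{N\leq s<t}\ip{G(s)}{x-M(s)}\leq O\bigl(t^{3/4}\sqrt{\ln t}\bigr)=o(t).
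\end{equation}

\textit{Pair tilt.} The tilt decreases with $T_e$, so balance follows from \eqref{eq:lil} as for Policy~\ref{pol:ucb}. Let $x^\circ$ maximize $\Psi(x)=\sum_e\ln(\kappa+x_e)$ over $\mathcal F$, and put $x(t)=T(t)/t$. Then $G(t)=\nabla\Psi(x(t))$ and $x(t+1)-x(t)=(M(t)-x(t))/(t+1)$. The function $\Psi$ is concave with bounded Hessian on schedules, so
\begin{align*}
(t+1)\Psi(x(t+1))&\geq(t+1)\Psi(x(t))+\ip{G(t)}{M(t)-x(t)}-O(1/t)\\
&\geq t\Psi(x(t))+\Psi(x^\circ)-\ip{G(t)}{x^\circ-M(t)}-O(1/t).
\end{align*}
Summing and using \eqref{eq:avg} gives $\liminf_t\Psi(x(t))\geq\Psi(x^\circ)$. By efficiency and strict concavity, $x(t)\to x^\circ$. For each optimal assignment $M$, the optimality of $x^\circ$ gives
$$\sum_{e\in M}\frac1{\kappa+x^\circ_e}\leq\sum_e\frac{x^\circ_e}{\kappa+x^\circ_e}\leq KN=\frac1{2\kappa}.$$
So $x^\circ_e\geq\kappa$ on $\mathcal E$, and every user has long-run rate at least $\kappa\varphi$.

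\textit{User tilt.} Let $x\in\mathcal F$ attain the fair rate. In a typical slot $s$,
$$\ip{G(s)}{x}\geq\varphi,\qquad\ip{G(s)}{M(s)}\leq\sum_kw_k(s)\rho_k(M(s))+2\sum_{e\in M(s)}A_e(s).$$
By \eqref{eq:avg} and the strong law for martingales with bounded increments, almost surely $\sum_{s<t}\sum_kw_k(s)r_k(s)\geq t\varphi-o(t)$.

The $w_k(s)$ are exponential weights for the losses $r_k(s)$, with rate $\sqrt{8\ln K/(s+1)}$. For every sequence of losses in $[0,1]$, \cite[Theorem 2.3]{CBL} gives
$$\sum_{s<t}\sum_kw_k(s)r_k(s)\leq\min_kW_k(t)+\sqrt{2t\ln K}+\sqrt{(\ln K)/8}.$$
Hence $\liminf_t\min_kW_k(t)/t\geq\varphi$ almost surely, and $U=1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:log}]
Both assignments are optimal and $\varphi=1/2$, so $t\varphi-\E[W_1(t)]=0.3\,\E[T_{11}(t)]$. Suppose that $\E[T_{11}(t)]\leq C\ln t$ for some $C$ and infinitely many $t$. Choose $\tau\in(0,1/2)$ with $C\kl(0.2,0.2+\tau)<1-a$.

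Let $\mathbb P$ be the law of the first $t$ slots. Let $\mathbb P'$ be their law when $\epsilon_{11}$ is lowered so that $\lambda_{11}=0.2+\tau$. The channels are always idle, so the sensing outcomes equal the rewards. By the chain rule, $\mathrm{KL}(\mathbb P,\mathbb P')=\E[T_{11}(t)]\kl(0.2,0.2+\tau)$.

Let $H$ be the event $\{T_{11}(t)\geq t/2\}$. For the chosen values of $t$, Markov's inequality gives $\mathbb P(H)\leq2C\ln t/t$. Under $\mathbb P'$, each slot without the pair $(1,1)$ adds $\tau$ to the regret, so $\mathbb P'(H^c)=O(t^{a-1})$. The Bretagnolle--Huber inequality~\cite[Theorem 14.2]{LS} gives
$$\mathbb P(H)+\mathbb P'(H^c)\geq\tfrac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}\geq\tfrac12\,t^{-C\kl(0.2,0.2+\tau)} .$$
The left side is $O(t^{a-1})$, which contradicts the choice of $\tau$ for large $t$.
\end{IEEEproof}

\end{document}
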